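\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{2mm}{2mm}\medskip}

\title{Uncomputable reconstruction probabilities and thresholds for free-boundary Markov random fields on trees of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a broadcast process on a tree, computations at finite depth give upper bounds that converge to the limiting probability of reconstruction. We ask whether any algorithm can do the same for a general tree Markov random field with free boundary. The answer is no, already for one strictly positive, rational, not necessarily symmetric potential on the $d$-ary tree, where $d$ is a large constant.

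For every $\delta>0$ and all large $d$, it is undecidable whether the total variation distance between the leaf distributions tends to $0$ or has lower limit at least $1-\delta$. The reconstruction threshold along a segment between two such potentials can be a non-computable number. Non-reconstruction for these potentials is $\Pi^0_3$-complete, whereas for channels it belongs to $\Pi^0_2$. The first two results also hold for the infinite-volume limit of the field. The proofs simulate a counter machine inside the tree recursion for the partition function.
\end{abstract}

\section{Introduction}

The reconstruction problem asks whether the leaves of a deep tree retain information about the root. For the Ising model on the $d$-ary tree with edge correlation $\theta$, they do exactly when $d\theta^2>1$ \cite{KS66,BRZ95,EKPS00}. For most other models no such formula is known, and the threshold is located by numerical iteration of a recursion on distributions \cite{MM06}.

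Bhatnagar and Maneva \cite{BM} made this iteration rigorous. They replace the distribution of the posterior at the root by a \emph{survey}, a distribution of small support which overestimates the information in the leaves. They formulate the method for general tree Markov random fields (MRFs), and suggest that enough iterations may give arbitrarily good bounds. For a channel this is true if the surveys may be refined without limit: the information decreases with the depth, and at each depth it can be computed exactly. A general potential is different, because the field of depth $n$ need not be a marginal of the field of depth $n+1$. This leads to our question. Is there a method, based on surveys or on anything else, which gives arbitrarily good bounds on the limiting probability of reconstruction of a tree MRF?

We show that there is none. Our examples have a free boundary, a large fixed degree $d$ and a fixed alphabet. Every edge carries the same strictly positive rational potential, which we do not require to be symmetric. From any computable sequence $h_1,h_2,\dots$ of rationals in $[\eps,1]$ we build potentials $\Psi_\lambda$, affine in $\lambda\in[0,1/4]$, which have the non-reconstruction property if and only if
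\[
d\lambda^2\,(\limsup_j h_j)^2\le 1
\]
(Theorem \ref{thm:main}). This has three consequences for large $d$. Every correct procedure for producing upper bounds stays at or above $0.99$ on some instance whose true value is $0$. A reconstruction threshold can be a non-computable number. Finally, non-reconstruction is $\Pi^0_3$-complete, so it remains undecidable with an oracle for the halting problem. The first two statements also hold if one passes to the infinite-volume limit before posing the reconstruction problem.

The computational work that followed \cite{BM} concerns broadcast models. Gu, Roozbehani and Polyanskiy \cite{GRP20} bound the limiting information in the Ising model from both sides by quantizing the recursion. Gu \cite{Gu26} uses a rigorous form of population dynamics to find exact thresholds on hypertrees. The threshold of the three-state Potts model, which was the test case in \cite{BM}, is determined in the recent preprint \cite{OAI26}. Our results show that no general method can extend such bounds from channels to all potentials.

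The closest negative results that we know are of two kinds. Kiefer \cite{Kie18} proved that it is undecidable whether the total variation distance between two hidden Markov models exceeds a given rational. That distance can still be approximated to any accuracy, whereas ours cannot. Bausch, Cubitt and Watson \cite{BCW21} and Purcell, Li and Cubitt \cite{PLC24} constructed quantum lattice Hamiltonians with an uncomputable phase diagram and an uncomputable critical point. Our systems are classical and have no hard constraints, and their marginals are given by iterating one rational map in finitely many variables.

The simulation of a machine by a differential equation with alternating phases goes back to Branicky \cite{Bra95}. Gra\c{c}a, Campagnolo and Buescu \cite{GCB08} carried it out with polynomial equations, and Cardona, Miranda and Peralta-Salas \cite{CMP22} slowed such a simulation down to fit it in a compact space. We use these ideas, but we need a version that tolerates unknown terms of high order, so we give a complete construction.

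Section \ref{sec:def} contains the definitions. In Section \ref{sec:steer} we build a polynomial map whose orbits run a machine and write its output on an angle. Section \ref{sec:real} realizes this map in the tree recursion, and Section \ref{sec:app} derives the results on reconstruction.

\section{Reconstruction with a free boundary}\label{sec:def}

Let $D$ be an alphabet of size $q$. A \emph{potential} is a matrix $\Psi:D\times D\to(0,\infty)$. On the rooted $d$-ary tree of depth $n$ it defines the field
\[
\Prob_n(\sigma)\;\propto\;\prod_{(u,v)}\Psi(\sigma_u,\sigma_v),
\]
where the product is over the edges and $u$ is the parent of $v$. This is the model of \cite{BM} with a deterministic degree and potential. Let $L^a(n)$ be the law of the leaves under $\Prob_n$ given that the root has value $a$. We measure the probability of reconstruction by
\[
\Delta_n(\Psi)=\max_{a,b\in D}d_{TV}\big(L^a(n),L^b(n)\big).
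\]

\begin{definition}
The potential $\Psi$ has the \emph{non-reconstruction property} if $\Delta_n(\Psi)\to0$.
\end{definition}

Let $Z_k(a)$ be the partition function of the tree of depth $k$ with $a$ at the root. Summing over the subtrees of the root gives $Z_0\equiv1$, $Z_{k+1}(a)=(\Psi Z_k)(a)^d$, and
\begin{equation}\label{eq:rec}
L^a(k+1)=\Big(\sum_b M_k(a,b)L^b(k)\Big)^{\otimes d},
\qquad M_k(a,b)=\frac{\Psi(a,b)Z_k(b)}{(\Psi Z_k)(a)} .
\end{equation}
For rational $\Psi$, each $\Delta_n$ is a rational number that can be computed from $\Psi$ and $n$. If $\Psi$ is a channel, that is, a stochastic matrix, then $M_k=\Psi$ for all $k$ and $\Delta_n$ is non-increasing.

One may also let the depth tend to infinity first.

\begin{definition}
The potential $\Psi$ is \emph{convergent} if $Z_k/\sum_aZ_k(a)$ converges. In this case $M_k$ tends to a channel $M_\infty$, and we put $\Delta_\infty(\Psi)=\lim_n\Delta_n(M_\infty)$.
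\end{definition}

For a convergent potential, $\Prob_n$ converges weakly to a broadcast process with channel $M_\infty$. Thus $\Delta_\infty$ measures reconstruction in the free Gibbs measure.

\section{Steering an angle by a small orbit}\label{sec:steer}

We begin with an informal description. When $d$ is large, a potential whose rows agree up to factors $1+O(1/d)$ transmits almost no information. Its recursion for $Z_k$ is nevertheless far from trivial, because of the $d$-th power. We will give this recursion a circle of fixed points and prescribe finitely many Taylor coefficients along the circle.

The remaining coefficients are out of our control. We therefore run the machine at a distance of about $r$ from the circle and let $r$ shrink, so that the errors become summable. The machine is then almost invisible, but over many iterations it can move the orbit a long way around the circle. The position on the circle will determine the coupling of an Ising spin.

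\subsection{Definitions}

Fix a rational $\eps\in(0,1)$, and put $\beta=1-\eps/4$ and $H(\alpha)=1+\beta\cos\alpha$. Throughout, $h=(h_j)_{j\ge1}$ is a computable sequence of rationals in $[\eps,1]$, given by a program. For real vectors, $|\cdot|$ is the maximum norm.

\begin{definition}
A sequence $(H_k)$ \emph{follows} $h$ if it has the same upper and lower limits as $h$, and there are integers $k_j<k_j'$ such that
\[
k_j\to\infty,\qquad k_j'/k_j\to\infty,\qquad \max_{k_j\le k\le k_j'}|H_k-h_j|\to0 .
\]
\end{definition}

We write counter machines in the following form. The configuration at step $n$ is a vector $N(n)\in\N^\ell$, and
\[
N(n+1)=N(n)+v(\sgn N(n)),\qquad v:\{0,1\}^\ell\to\{-1,0,1\}^\ell .
\]
Every counter machine takes this form when each control state is given a counter of its own. A map $\mathrm{out}:\{0,1\}^\ell\to\{0,1\}$ marks the \emph{printing} steps. Such a step prints $N_1/N_2$ and leaves these two counters unchanged.

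Counter machines are universal \cite{Min67}, so we can fix one machine that behaves as follows. When $N(0)$ encodes a program for $h$, it prints $h_1,h_2,\dots$ in order. It prints $h_j$ with $N_2\ge j+10/\eps$, and then makes at least $j$ steps without printing. We extend $v$ and $\mathrm{out}$ multilinearly to $\R^\ell$.

Our differential equation has a scale $r>0$, an angle $\alpha$, and a vector $y\in\R^{2\ell+4}$. This vector consists of a clock $p_1,p_2$, \emph{gates} $A,B,\zeta_1,\dots,\zeta_\ell$, and counters $c_1,\dots,c_\ell$. A gate $\zeta$ with \emph{input} $g$ has velocity
\[
G(g,\zeta)=r^{-4}g\,\zeta(1-\zeta)+4r^{-1}(1-2\zeta).
\]
The equations are
\begin{equation}\label{eq:ode}
\begin{aligned}
&\dot r=-r,\qquad \dot p_1=p_2,\qquad \dot p_2=-p_1,\\
&\dot A=G(p_1-\tfrac12,A),\qquad \dot B=G(-p_1,B),\\
&\dot\zeta_i=G\big((1-A)(2\zeta_i-1)+A(c_i-1),\,\zeta_i\big),\\
&\dot c_i=B\,v_i(\zeta),\qquad \dot\alpha=B\,\mathrm{out}(\zeta)\,\big(c_2H(\alpha)-c_1\big).
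\end{aligned}
\end{equation}
The gates $\zeta_i$ read the counters while $A$ is near $1$, and the counters move while $B$ is near $1$.

Write the equations as $\dot y=V(y,r)$ and $\dot\alpha=V_0(y,\cos\alpha)$. The right sides are polynomials in $y$, $1/r$ and $\cos\alpha$. Let the integer $K$ exceed their total degrees, and put $E=2K+2$ and $m=4E+4$. In the coordinates $x=r\cdot(1,y)\in\R^{2\ell+5}$, an Euler step of length $r^E$ is $(x,\alpha)\mapsto(P(x),\alpha+W(x,\alpha))$, where
\[
P(x)=r(1-r^E)\cdot\big(1,\;y+r^EV(y,r)\big),\qquad W(x,\alpha)=r^EV_0(y,\cos\alpha).
\]
Since $E>K$, both $P$ and $W$ are polynomial in $x$ and vanish at $x=0$. Their coefficients are rational, and $W$ is affine in $\cos\alpha$.

\begin{definition}
Let $C\ge1$. A \emph{$C$-orbit} from $x_1$ is a sequence $(x_k,\alpha_k,e_k)_{k\ge1}$ with $\alpha_1=\pi/2$, $e_1=0$ and $e_k\ge0$, such that whenever $|x_k|+e_k\le1/C$,
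\begin{align*}
|x_{k+1}-P(x_k)|+|\alpha_{k+1}-\alpha_k-W(x_k,\alpha_k)|&\le C(|x_k|^m+e_k),\\
e_{k+1}&\le e_k/2+C|x_k|^m .
\end{align*}
\end{definition}

We start from $x_1=r_1\cdot(1,y_1)$. In $y_1$ the clock is $(0,1)$, all gates are $0$, and $c_i$ is a rational within $1/10$ of $\pi N_i(0)$. We take $r_1=r_*/(1+|N(0)|)^2$, where $r_*>0$ is a sufficiently small rational that depends only on $\eps$ and $C$. For fixed $\eps$ and $C$, the point $x_1$ is rational and can be computed from the program for $h$.

\subsection{Properties of orbits}

\begin{claim}\label{cl:euler}
Every $C$-orbit from $x_1$ has the form $x_k=r_k\cdot(1,y_k)$ with $r_k>0$, and $(x_k,e_k)\to0$. Put $\tau_1=0$ and $\tau_{k+1}=\tau_k+r_k^E$, and interpolate $(r_k,y_k,\alpha_k)$ linearly between the times $\tau_k$. Then $\tau_k\to\infty$, and the right derivatives satisfy each equation in \eqref{eq:ode} with error at most $r/2$. At all times the gates lie in $[0,1]$ and $|y|\le r^{-1/2}$.
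\end{claim}

\begin{proof}
We show by induction on $k$ that the assertions about the interpolation hold up to time $\tau_k$, and that $e_k\le4Cr_k^{2E+2}$. Implied constants depend only on $\eps$ and $C$.

Write $r=r_k\le r_*$ and $t=r^E$. Then $|x_k|\le r^{1/2}$. Hence the inequalities in the definition apply, and the right side of the first is $O(t^2r^2)$. Dividing $x_{k+1}$ by its first coordinate gives
\[
r_{k+1}=r-tr+O(t^2),\quad y_{k+1}=y_k+tV+O(t^2),\quad \alpha_{k+1}=\alpha_k+tV_0+O(t^2).
\]
Also $e_{k+1}\le3Cr^{2E+2}\le4Cr_{k+1}^{2E+2}$. Along the new segment, $V$, $V_0$ and their first derivatives are $O(r^{-K})$. The error in \eqref{eq:ode} on this segment is therefore $O(tr^{-2K})=O(r^2)$, which is within the stated bound.

It follows that up to time $\tau_{k+1}$,
\begin{equation}\label{eq:r}
-3r/2\le\dot r\le-r/2 .
\end{equation}
A gate has positive right derivative at $0$ and negative right derivative at $1$, so it stays in $[0,1]$. Hence $|\dot c_i|\le2$. The length of the clock vector is at most $1+\int r\le2$. Thus
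\[
|y(\tau)|\le4(1+|N(0)|)+2\tau\le r_1^{-1/2}e^{\tau/4}\le r(\tau)^{-1/2},
\]
which completes the induction. By \eqref{eq:r}, $r$ is bounded below on bounded time intervals, so $\tau_k\to\infty$. Then $r_k\to0$, and so $(x_k,e_k)\to0$.
\end{proof}

\begin{theorem}\label{thm:steer}
For every $C$-orbit from $x_1$, the sequence $H(\alpha_k)$ follows $h$, and $0<\alpha_k<\pi$ for all $k$.
\end{theorem}

\begin{proof}
We work with the interpolation of Claim \ref{cl:euler}.

\emph{The clock.} Undoing the rotation of $(p_1,p_2)$ gives a vector whose derivative has length at most $r$. By \eqref{eq:r}, $\int_\tau^\infty r\le2r(\tau)$. Hence there are constants $a=1+O(r_1)$ and $\tau_*=O(r_1)$ with
\[
p_1(\tau)=a\sin(\tau-\tau_*)+O(r(\tau)).
\]
\emph{Cycle} $n$ consists of the times $\tau=\tau_*+2\pi n+\varphi$ with $0\le\varphi\le2\pi$. We let cycle $0$ begin at $\tau=0$, which changes its length by $O(r_1)$ and does not affect the estimates. Let $\delta=\delta_n$ be the value of $r$ at the start of cycle $n$. By \eqref{eq:r}, we have $r\le\delta=O(r)$ throughout the cycle, and $\sum_n\sqrt{\delta_n}=O(\sqrt{r_1})$. In particular $|c|=O(\delta^{-1/2})$.

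\emph{The gates.} Suppose $g\ge r$. If $0\le\zeta\le1/4$ then $G(g,\zeta)\ge2/r$. If $1/4\le\zeta\le1-r$ then $G(g,\zeta)\ge1/(4r^2)-4/r\ge2/r$. So a gate with input at least $\delta$ and value at most $1-\delta$ increases at speed at least $1/\delta$. Symmetrically, a gate with input at most $-\delta$ and value at least $\delta$ decreases at speed at least $1/\delta$. Consequently:
\begin{itemize}
\item $A\ge1-\delta$ for $\varphi\in[\pi/3,2\pi/3]$, and $A\le\delta$ for $\varphi\in[\pi,2\pi]$;
\item outside a set of times of measure $O(\delta)$, we have $B\le\delta$ for $\varphi<\pi$ and $B\ge1-\delta$ for $\varphi>\pi$.
\end{itemize}

\emph{The counters.} Suppose that $|c-\pi N(n)|\le1/5$ at the start of cycle $n$, and let $\zeta^*=\sgn N(n)$. For $\varphi\le\pi$ the counters move by $O(\delta)$. During this time $c_i-1\ge1/2$ if $\zeta_i^*=1$, and $c_i-1\le-1/2$ if $\zeta_i^*=0$.

Call the input of $\zeta_i$ \emph{correct} if it has the sign of $2\zeta_i^*-1$ and absolute value at least $1/4$. It is correct on $[\pi/3,2\pi/3]$, so $|\zeta_i-\zeta_i^*|\le\delta$ at $\varphi=2\pi/3$. Afterwards it is correct as long as $|\zeta_i-\zeta_i^*|\le1/4$. Indeed, for $\varphi\le\pi$ it is a convex combination of two numbers of the right sign and of size at least $1/2$, and for $\varphi\ge\pi$ it equals $2\zeta_i-1+O(\sqrt\delta)$. Hence $|\zeta-\zeta^*|\le\delta$ until the end of the cycle.

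It follows that in the second half of the cycle $\dot c=v(\zeta^*)+O(\delta)$, except on a set of measure $O(\delta)$ where $\dot c$ is bounded. So the cycle adds $\pi v(\zeta^*)+O(\delta_n)$ to $c$. The initial error is at most $1/10$ and $\sum_n\delta_n=O(r_1)$. By induction, $|c-\pi N(n)|\le1/5$ at the start of every cycle.

\emph{The angle.} In the second half of a printing cycle, $H=H(\alpha)$ satisfies
\begin{equation}\label{eq:H}
\dot H=-\beta\,c_2\sin\alpha\;(H-c_1/c_2),
\end{equation}
and at all other times $\dot H=0$. Both statements hold up to an error whose absolute value has integral $O(\sqrt{\delta_n})$ over cycle $n$. While $h_j$ is printed, $c_1$ and $c_2$ are within $1/4$ of $\pi N_1$ and $\pi N_2$, so $|c_1/c_2-h_j|\le1/N_2\le\eps/10$.

Initially $H=1$. As long as $0<\alpha<\pi$, only the error can increase the distance from $H$ to $[0.9\eps,1.1]$. Thus $H$ stays in $[\eps/2,1.2]$, which lies strictly between $H(\pi)$ and $H(0)$. So $\alpha$ stays in a compact subinterval of $(0,\pi)$, and the rate in \eqref{eq:H} is at least a constant times $N_2\ge j$.

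Consequently $H=h_j+o(1)$ at the end of the $j$-th printing cycle, as $j\to\infty$. The errors are summable, so this remains true until the next printing cycle. During that cycle $H$ stays within $o(1)$ of the interval between $h_j$ and $h_{j+1}$. This proves the assertion about upper and lower limits.

Finally, let $k_j$ and $k_j'$ be the first and last indices for which $\tau_k$ lies between these two printing cycles, and let $\tau=\tau_{k_j}$. Each Euler step contributes at least $1$ to $\int r^{-E}$, so \eqref{eq:r} gives $k_j\le1+2r(\tau)^{-E}$. At least $j$ cycles separate the two printing cycles. In the last unit of time between them we have $r\le e^{-j}r(\tau)$, so $k_j'\ge\frac12e^jr(\tau)^{-E}$. Hence $k_j'/k_j\to\infty$.
\end{proof}

\section{Realizing the orbit in the tree recursion}\label{sec:real}

We now construct two matrices. The recursion of the first produces a $C$-orbit, and the second reads off $H(\alpha)$.

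\begin{theorem}\label{thm:real}
For every rational $\eps\in(0,1)$ there is a constant $C_1$ such that the following holds for all large $d$. There are a finite set $\cC$ and an algorithm which, given a program for $h$, outputs positive rational $\cC\times\cC$ matrices $\Phi_0,\Phi_1$ with these properties.
\begin{enumerate}
\item $\Phi_1\le2\Phi_0$, and $|\Phi_i(\tilde\omega,\omega')/\Phi_i(\omega,\omega')-1|\le C_1/d$ for $i=0,1$ and all $\omega,\tilde\omega,\omega'\in\cC$.
\item Let $z_0\equiv1$ and $z_{k+1}(\omega)=(\Phi_0z_k)(\omega)^d$. There is a sequence $(H_k)$ that follows $h$ such that, for every $\omega$,
\[
(\Phi_1z_k)(\omega)/(\Phi_0z_k)(\omega)=H_k+o(1)\qquad\text{as }k\to\infty.
\]
\item If $h$ converges, then so does $z_k/\sum_\omega z_k(\omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The circle.} For integers $j$ define
\begin{align*}
f_j(t,\rho)&=\frac1{2\pi}\int_0^{2\pi}\Big(1+\frac{t+\rho\cos\varphi}{d}\Big)^d\cos(j\varphi)\,d\varphi,\\
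I_j(\rho)&=\frac1{2\pi}\int_0^{2\pi}e^{\rho\cos\varphi}\cos(j\varphi)\,d\varphi .
\end{align*}
Each $f_j$ is a polynomial with rational coefficients. As $d\to\infty$ it converges to $e^tI_j(\rho)$, locally uniformly and with all derivatives. The Bessel functions $I_j$ are positive for $\rho>0$.

The ratio $R=I_1/I_0$ and its derivative $R'$ are the mean and variance of $\cos\varphi$ under the density proportional to $e^{\rho\cos\varphi}$. By Laplace's method, $R(\rho)\to1$ and $R'(\rho)=O(\rho^{-2})$ as $\rho\to\infty$. Fix an integer $\kappa$, independent of $d$, with
\begin{equation}\label{eq:kappa}
R(\kappa)>\beta,\qquad 0\le\kappa R'(\kappa)/R(\kappa)<1/4 .
\end{equation}

We need a finite set $\Gamma$ of rational points of the complex unit circle, with positive rational weights $\nu_\gamma$, that gives the exact mean of every trigonometric polynomial of degree at most $d+m$. A nonzero real trigonometric polynomial of mean zero takes both signs. So the origin is interior to the convex hull of the curve $\gamma\mapsto(\gamma,\dots,\gamma^{d+m})$. Rational points are dense in the circle, so the origin is a convex combination of finitely many rational points of the curve. The weights solve a rational linear system and can be taken rational.

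Let $\cB=\{0,\dots,m\}^{2\ell+5}$. For $b\in\cB$, $\gamma\in\Gamma$, $x\in\R^{2\ell+5}$ and $w=\rho e^{i\alpha}$, put
\[
u_{x,w}(b,\gamma)=1+\frac{\langle b,x\rangle+\re(w\bar\gamma)}{d}.
\]
By the choice of $\Gamma$,
\begin{equation}\label{eq:harm}
\sum_\gamma\nu_\gamma\,\gamma^j\,u_{x,w}(b,\gamma)^d=e^{ij\alpha}f_j(\langle b,x\rangle,\rho)\qquad(|j|\le m).
\end{equation}
Let $F(x,\rho)=\sum_bf_0(\langle b,x\rangle,\rho)$.

\emph{Matching Taylor coefficients.} Given $|j|\le m$ and a polynomial $T(x)$, we look for numbers $a(b)$ with
\begin{equation}\label{eq:match}
\sum_ba(b)f_j(\langle b,x\rangle,\kappa)=F(x,\kappa)\,T(x)+O(|x|^m).
\end{equation}
For a multi-index $\mu$ of total degree $n$, the coefficient of $x^\mu$ on the left is
\[
\frac{\partial_t^{n}f_j(0,\kappa)}{\mu!}\sum_ba(b)b^\mu,
\]
and $\partial_t^nf_j(0,\kappa)\to I_j(\kappa)>0$ as $d\to\infty$. So for large $d$, \eqref{eq:match} prescribes the moments $\sum_ba(b)b^\mu$ with $n<m$. We set the moments with the other $\mu\in\cB$ to zero. The matrix $(b^\mu)_{b,\mu\in\cB}$ is a tensor power of a Vandermonde matrix, so this determines $a$. If $T$ has rational, or Gaussian rational, coefficients, then the numbers $a(b)$ are of the same kind. They stay bounded as $d\to\infty$.

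Apply this with $j=0$ to the coordinates of $P$, and call the resulting vectors $\psi(b)$. The terms of degree less than $m$ in the Taylor expansion in $x$ of $\kappa e^{i(\alpha+W(x,\alpha))}$ have the form $\sum_{|j|\le m}T_j(x)e^{ij\alpha}$. Let $\chi_j(b)$ solve \eqref{eq:match} for $j$ and $T_j$, and put $\chi(b,\gamma)=\sum_j\chi_j(b)\gamma^j$. Since $P$ and $W$ vanish at $x=0$,
\begin{equation}\label{eq:zero}
\sum_b\psi(b)=0,\qquad\sum_b\chi_j(b)=0\quad(j\ne1).
\end{equation}

Let $\mathcal F(x,w)=(x',w')$ be the average of $(\psi(b),\chi(b,\gamma))$ with weights proportional to $\nu_\gamma u_{x,w}(b,\gamma)^d$. This map is smooth near the circle $\{x=0,\ |w|=\kappa\}$. By \eqref{eq:harm} and \eqref{eq:match}, for $\rho=\kappa$ we have
\[
x'=P(x)+O(|x|^m),\qquad w'=\kappa e^{i(\alpha+W(x,\alpha))}+O(|x|^m),
\]
uniformly in $\alpha$. In particular every point of the circle is fixed. For $x=0$, \eqref{eq:harm} and \eqref{eq:zero} give
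\[
w'=\kappa e^{i\alpha}R_d(\rho)/R_d(\kappa),\qquad\text{where } R_d(\rho)=f_1(0,\rho)/f_0(0,\rho).
\]
By \eqref{eq:kappa}, for large $d$ the derivative of $|w'|$ in $\rho$ has absolute value at most $1/2$ in a neighborhood of the circle. Hence there is $C=C(\eps,d)$ such that every orbit $(x_k,w_k)$ of $\mathcal F$ with $w_1=i\kappa$ gives a $C$-orbit. Here $e_k=\big||w_k|-\kappa\big|$, and $\alpha_{k+1}$ is an argument of $w_{k+1}$ nearest to $\alpha_k$. Let $x_1$ be the starting point of Section \ref{sec:steer} for this $C$.

\emph{The matrix $\Phi_0$.} We must make the free boundary produce the starting point, and for this we duplicate every state. Let $\cC=\cB\times\Gamma\times\{0,1\}$, $\eta=(1-1/d)^d$, and $U=\frac{1+\eta}{1-\eta}\,(x_1,i\kappa)$. For $\omega=(b,\gamma,\iota)\in\cC$ define
\begin{gather*}
u_{x,w}(\omega)=(1-1/d)^\iota\,u_{x,w}(b,\gamma),\qquad \nu(\omega)=\eta^{-\iota}\nu_\gamma,\\
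Y(\omega)=(\psi(b),\chi(b,\gamma))+(2\iota-1)U,
\end{gather*}
and put
\[
\Phi_0(\omega,\omega')=\nu(\omega')\,u_{Y(\omega')}(\omega).
\]
The points $Y(\omega')$ are bounded uniformly in $d$ and $h$. Therefore $\Phi_0(\omega,\omega')=\nu(\omega')(1+O(1/d))$.

Since $u_{x,w}$ is affine in $(x,w)$, every positive vector $z$ satisfies
\begin{equation}\label{eq:avg}
\Phi_0z=\Big(\sum_\omega\nu(\omega)z(\omega)\Big)\,u_{\bar Y},
\end{equation}
where $\bar Y$ is the average of $Y$ with weights proportional to $\nu z$. For $z\equiv1$, \eqref{eq:zero} and the choice of $\Gamma$ give $\bar Y=\frac{1-\eta}{1+\eta}U=(x_1,i\kappa)$. For $z=u_{x,w}^d$ the weights do not depend on $\iota$, so $U$ cancels and $\bar Y=\mathcal F(x,w)$.

Thus for all $k\ge1$, $z_k$ is proportional to $u_{x_k,w_k}^d$, where $(x_k,w_k)$ is the orbit of $(x_1,i\kappa)$ under $\mathcal F$. By Claim \ref{cl:euler} this orbit approaches the circle, and by Theorem \ref{thm:steer} the sequence $H_k=H(\alpha_k)$ follows $h$. If $h$ converges, then so does $\alpha_k$, because $H$ is strictly monotone on $[0,\pi]$. This proves item 3.

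\emph{The matrix $\Phi_1$.} For each $\omega$ write
\[
H(\alpha)\,u_{0,\kappa e^{i\alpha}}(\omega)=\sum_{|j|\le2}g_j(\omega)e^{ij\alpha},
\]
and for $\omega'=(b',\gamma',\iota')$ put
\[
\Phi_1(\omega,\omega')=\nu(\omega')\sum_{|j|\le2}g_j(\omega)\,\frac{f_0(0,\kappa)}{f_j(0,\kappa)}\,(\gamma')^j .
\]
This is real and rational, and
\[
\Phi_1(\omega,\omega')=\nu(\omega')\Big(1+\frac{\beta\,\re\gamma'}{R_d(\kappa)}+O(1/d)\Big).
\]
By \eqref{eq:kappa}, for large $d$ the bracket stays in a fixed compact subinterval of $(0,2)$. This proves positivity and item 1.

Let $z=u^d_{0,\kappa e^{i\alpha}}$. By \eqref{eq:harm}, $\Phi_1z=(\sum\nu z)\,H(\alpha)\,u_{0,\kappa e^{i\alpha}}$. The points of the circle are fixed, so by \eqref{eq:avg} this equals $H(\alpha)\,\Phi_0z$. Since the orbit approaches the circle, item 2 follows by uniform continuity.
\end{proof}

\section{Application to the reconstruction problem}\label{sec:app}

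We attach a spin to each state. Let $D=\cC\times\{+1,-1\}$, and for $0\le\lambda\le1/4$ define
\[
\Psi_\lambda\big((\omega,s),(\omega',s')\big)=\tfrac12\big(\Phi_0(\omega,\omega')+\lambda ss'\,\Phi_1(\omega,\omega')\big).
\]
This potential is strictly positive, and it is rational when $\lambda$ is. Its alphabet depends only on $\eps$ and $d$.

The next proof adapts two arguments for the Ising model. One is the contraction of the symmetrized relative entropy, as in \cite[Section 2.1]{JKLM19}. The other is the second moment estimate for the sum of the spins \cite{KS66,EKPS00}.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$ be rational and let $d\ge d_0(\eps)$. For a computable sequence $h$ of rationals in $[\eps,1]$ and $\lambda\in[0,1/4]$, put $\Lambda=d\lambda^2(\limsup_jh_j)^2$.
\begin{enumerate}
\item If $\Lambda\le1$, then $\Delta_n(\Psi_\lambda)\to0$.
\item If $\Lambda>1$, then $\limsup_n\Delta_n(\Psi_\lambda)\ge(\Lambda-1)/(\Lambda+3)$.
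\item If $h$ converges, then $\Psi_\lambda$ is convergent. In case 1 we then have $\Delta_\infty=0$. In case 2 both $\liminf_n\Delta_n$ and $\Delta_\infty$ are at least $(\Lambda-1)/(\Lambda+3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Summing over $s'$ shows that $Z_k(\omega,s)=z_k(\omega)$ for every $\lambda$. Under $M_k((\omega,s),\cdot)$ the mean of $ss'$ is
\[
\theta_k(\omega)=\lambda\,(\Phi_1z_k)(\omega)/(\Phi_0z_k)(\omega)=\lambda H_k+o(1),
\]
and $0\le\theta_k(\omega)\le1/2$. In this proof $o(1)$ refers to $k\to\infty$ with $d$ fixed. By item 1 of Theorem \ref{thm:real} there is $C_2=C_2(\eps)$ with
\begin{equation}\label{eq:rows}
\big|M_k((\tilde\omega,s),b)-M_k((\omega,s),b)\big|\le\frac{C_2}{d}\,M_k((\omega,s),b)\qquad(b\in D).
\end{equation}
Write $Q_k^a=L^a(k)$ and $\bar Q_k^a=\sum_bM_k(a,b)Q_k^b$, so that $Q_{k+1}^a=(\bar Q_k^a)^{\otimes d}$ by \eqref{eq:rec}. Since $\Psi_\lambda$ is positive, all likelihood ratios $Q_k^a/Q_k^b$ are bounded uniformly in $k\ge1$. Fix a state $\omega_0\in\cC$.

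\emph{The first coordinate is forgotten.} Let
\[
G_k=\max_{\omega,\tilde\omega,s}\chi^2\big(Q_k^{\tilde\omega,s}\,\big\|\,Q_k^{\omega,s}\big).
\]
By \eqref{eq:rows}, $G_k\le e^{C_2}$ for $k\ge1$. Fix $\omega,\tilde\omega,s$, and let $\partial M(b)$ denote the difference inside the absolute value in \eqref{eq:rows}. Then
\begin{align*}
\bar Q_k^{\tilde\omega,s}-\bar Q_k^{\omega,s}
={}&\sum_{\omega',s'}\partial M(\omega',s')\big(Q_k^{\omega',s'}-Q_k^{\omega_0,s'}\big)\\
&+\frac s2\big(\theta_k(\tilde\omega)-\theta_k(\omega)\big)\big(Q_k^{\omega_0,+}-Q_k^{\omega_0,-}\big).
\end{align*}
We estimate both terms in the norm $\|f\|^2=\sum f^2/\bar Q_k^{\omega,s}$, where the sum is over leaf configurations. The second term has norm $o(1)$, because the likelihood ratios are bounded. By the Cauchy--Schwarz inequality, the squared norm of the first is at most
\[
\sum_{\omega',s'}\frac{\partial M(\omega',s')^2}{M_k((\omega,s),(\omega',s'))}\;\chi^2\big(Q_k^{\omega_0,s'}\,\big\|\,Q_k^{\omega',s'}\big)\le\frac{C_2^2}{d^2}\,G_k .
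\]
The quantity $1+\chi^2$ is multiplicative under products. So for $d$ large in terms of $C_2$,
\[
G_{k+1}\le\exp(C_2^2G_k/d)-1+o(1)\le G_k/2+o(1).
\]
Hence $G_k\to0$.

\emph{Item 1.} Write $Q_k^{\omega_0,\pm}=(1\pm X)Q$, where $Q$ is the average of the two laws. Flipping all spins shows that $X$ is symmetric under $Q$. Hence the relative entropy of $Q_k^{\omega_0,+}$ with respect to $Q_k^{\omega_0,-}$ is
\[
J_k=2\,\mathbb E_Q[X\operatorname{artanh}X]=2\sum_{i\ge1}\frac{\mathbb E_Q[X^{2i}]}{2i-1}.
\]
For $k\ge1$, $|X|$ is uniformly bounded away from $1$. So $J_k$ is bounded, and $\mathbb E_Q[X^4]\ge\mathbb E_Q[X^2]^2\ge2cJ_k^2$ for a constant $c>0$. Let $\theta=\theta_k(\omega_0)\le1/2$. By the same series, the relative entropy between the two laws $(1\pm\theta X)Q$ is at most
\[
\theta^2\big(J_k-\tfrac23(1-\theta^2)\,\mathbb E_Q[X^4]\big)\le\theta^2(J_k-cJ_k^2).
\]
Since $G_k\to0$, the law $\bar Q_k^{\omega_0,\pm}$ is within $o(1)$ of $(1\pm\theta X)Q$ in total variation. Relative entropy is Lipschitz in total variation on pairs with uniformly bounded likelihood ratios. As $\limsup_kd\theta_k(\omega_0)^2=\Lambda\le1$, we obtain
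\[
J_{k+1}\le d\theta^2(J_k-cJ_k^2)+o(1)\le J_k-cJ_k^2+o(1).
\]
This forces $J_k\to0$. Together with $G_k\to0$ it gives $\Delta_k\to0$.

\emph{Item 2.} Let $S$ be the sum of the spins at the leaves. Its mean under $Q_k^{\omega,s}$ is $s\mu_k(\omega)$, where $\mu_0\equiv1$ and
\[
\mu_{k+1}(\omega)=\frac{d\lambda}{(\Phi_0z_k)(\omega)}\sum_{\omega'}\Phi_1(\omega,\omega')z_k(\omega')\mu_k(\omega').
\]
Let $\mu_k^-$ and $\theta_k^-$ be the minima of $\mu_k$ and $\theta_k$ over $\cC$. Since $\Phi_1>0$, we have $\mu_{k+1}^-\ge d\theta_k^-\mu_k^-$, and $\theta_k^-$ is bounded away from zero. Item 1 of Theorem \ref{thm:real} gives $\mu_k\le2\mu_k^-$ for large $d$.

Let $v_k$ be the largest variance of $S$ under the laws $Q_k^a$, divided by $(\mu_k^-)^2$. Under $Q^a_{k+1}$, $S$ is a sum of $d$ independent terms, each with second moment at most $(v_k+4)(\mu_k^-)^2$. Thus
\begin{equation}\label{eq:var}
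v_{k+1}\le\frac{v_k+4}{d\,(\theta_k^-)^2}.
\end{equation}
With $X$ and $Q$ as above, $\mu_k(\omega_0)=\mathbb E_Q[SX]$. Therefore
\[
\Delta_k\ge\mathbb E_Q|X|\ge\mathbb E_Q[X^2]\ge\frac{\mu_k(\omega_0)^2}{\mathbb E_Q[S^2]}\ge\frac1{1+v_k}.
\]

Take $1<\Lambda'<\Lambda$. Since $(H_k)$ follows $h$, there are infinitely many $j$ such that $d(\theta_k^-)^2\ge\Lambda'$ for all $k_j\le k\le k_j'$. For these $j$, \eqref{eq:var} gives
\[
v_{k_j'}\le(\Lambda')^{-(k_j'-k_j)}\,v_{k_j}+\frac4{\Lambda'-1}.
\]
By \eqref{eq:var}, $v_k$ grows at most exponentially in $k$. As $k_j'/k_j\to\infty$, the first term tends to $0$. Hence $\liminf_kv_k\le4/(\Lambda-1)$, which proves item 2.

\emph{Item 3.} Convergence is item 3 of Theorem \ref{thm:real}. Now $d(\theta_k^-)^2\to\Lambda$, so in case 2 inequality \eqref{eq:var} gives $\limsup_kv_k\le4/(\Lambda-1)$. For $\Delta_\infty$, repeat the whole argument with every $M_k$ replaced by $M_\infty$ and every $z_k$ by the normalized limit. Then \eqref{eq:rows} still holds, and $\theta_k(\omega)=\lambda\lim_jh_j$ for all $k$ and $\omega$.
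\end{proof}

Our first corollary answers the question of the introduction.

\begin{corollary}\label{cor:gap}
For every $\delta\in(0,1)$ and all large $d$, there is $q$ such that no algorithm distinguishes the following two classes of convergent, strictly positive, rational $q\times q$ potentials on the $d$-ary tree:
\[
\text{(a)}\ \ \lim_n\Delta_n=\Delta_\infty=0,\qquad\qquad
\text{(b)}\ \ \liminf_n\Delta_n\ge1-\delta\ \text{ and }\ \Delta_\infty\ge1-\delta .
\]
Moreover, suppose an algorithm prints, for each convergent potential of this size, a finite or infinite list of rational upper bounds on $\limsup_n\Delta_n$, or on $\Delta_\infty$. Then on some potential in class (a) it never prints a number below $1-\delta$.
\end{corollary}

\begin{proof}
Take a rational $\eps\in(0,\delta/8]$, a degree $d\ge\max(d_0(\eps),16/\eps)$, and a rational $\lambda>0$ with $1/(2\eps)\le d\lambda^2\le1/\eps$. Given a Turing machine, let $h_j=1$ if it halts within $j$ steps, and $h_j=\eps$ otherwise. If the machine never halts, then $\Lambda\le\eps$ and $\Psi_\lambda$ is in class (a). If it halts, then $\Lambda\ge1/(2\eps)$, so $(\Lambda-1)/(\Lambda+3)\ge1-8\eps$ and $\Psi_\lambda$ is in class (b).

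An algorithm that distinguished the classes would decide the halting problem. An algorithm whose bounds fell below $1-\delta$ on all of class (a) would enumerate the machines that never halt.
\end{proof}

Uncomputability also appears in a single family of models.

\begin{corollary}\label{cor:threshold}
Let $\xi\in(0,1)$ be the lower limit of a computable sequence of rationals. For all large $d$ there are strictly positive rational potentials $\Psi',\Psi''$ such that, for $t\in[0,1]$, the potential $(1-t)\Psi'+t\Psi''$ has the non-reconstruction property on the $d$-ary tree if and only if $t\le\xi$. If the sequence converges, all these potentials are convergent, and $\Delta_\infty=0$ if and only if $t\le\xi$.
\end{corollary}

\begin{proof}
Take a rational $\eps\in(0,\xi/2)$. We may assume that the terms $\xi_j$ of the sequence lie in $[2\eps,1]$. For large $d$ there is a rational $\lambda_1\le1/4$ with $1/(2\eps)\le\lambda_1\sqrt d\le1/\eps$. Compute a rational $h_j\in[\eps,1]$ within $1/j$ of $1/(\lambda_1\sqrt d\,\xi_j)$, and take $\Psi'=\Psi_0$ and $\Psi''=\Psi_{\lambda_1}$. For $\lambda=t\lambda_1$ we have $\Lambda=t^2/\xi^2$, and Theorem \ref{thm:main} applies.
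\end{proof}

For example, the threshold can be the non-computable number $\sum2^{-n}$, where the sum is over those $n\ge1$ for which the $n$-th Turing machine halts.

Finally we determine the exact logical complexity of non-reconstruction. A set is in $\Pi^0_3$ if it is defined by quantifiers $\forall\exists\forall$ over the integers in front of a decidable relation. It is $\Pi^0_3$-complete if, in addition, every such set has a computable many-one reduction to it.

\begin{corollary}\label{cor:pi3}
For all large $d$ there is $q$ such that the set of strictly positive rational $q\times q$ potentials with the non-reconstruction property on the $d$-ary tree is $\Pi^0_3$-complete.
\end{corollary}

\begin{proof}
The property reads $\forall i\,\exists n_0\,\forall n\ge n_0:\Delta_n\le1/i$, so it is in $\Pi^0_3$.

Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete \cite{Soa87}. Hence any $\Pi^0_3$ statement can be effectively rewritten as the statement that all sets of a uniformly enumerable family $S_1,S_2,\dots$ are finite. Enumerate the family so that each stage adds at most one new element to one set. Let $a_j=2^{-i}$ if stage $j$ adds an element to $S_i$, and $a_j=0$ if it adds nothing. All the sets are finite if and only if $\limsup_ja_j=0$.

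Take $\eps=1/4$ and a rational $\lambda\le1/4$ with $h_*=1/(\lambda\sqrt d)\in(1/4,1/2)$. Compute a rational $h_j\in[1/4,1]$ within $1/j$ of $h_*+a_j$. Then $\Lambda\le1$ if and only if all the sets are finite, and Theorem \ref{thm:main} completes the reduction.
\end{proof}

We close with three remarks on the scope of these results.
\begin{enumerate}
\item For a channel, monotonicity reduces non-reconstruction to the $\Pi^0_2$ statement $\forall i\,\exists n:\Delta_n\le1/i$. By Corollary \ref{cor:pi3}, no algorithm can turn every rational potential into a rational channel with the same answer, even if it may change the degree and the alphabet.
\item The obstruction lies in the recursion for $Z_k$, whose limit need not be computable. It does not affect the bounds that surveys give at a fixed depth, or their application to channels such as the Potts model.
\item The construction uses a large degree, an exact choice of coefficients, and the freedom to treat parent and child differently. We do not know whether the corollaries hold for a positive potential on the binary tree, or for symmetric potentials.
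\end{enumerate}

\end{document}
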